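# How Slowly Can the Support Set Grow? Lower Bounds for Kernel Learners That Never Discard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Projectron stores a misclassified instance when its distance from the span of the stored instances exceeds a threshold $\eta$, and it never removes one. We ask how many instances must be stored, in total, to obtain its mistake bound. We consider algorithms that see the data only through kernel evaluations on current and stored instances, and whose mistake bound holds for all kernels. For every kernel, we prove that over an unlimited horizon the Projectron's worst-case support size cannot be reduced by even one instance. Deterministic algorithms can be forced to grow linearly until they reach the Projectron's size at threshold $2\eta$. Randomized updates allow much slower growth. Against adaptive adversaries, with the competitor chosen in hindsight and horizon $T\ge\max\{3,\eta^{-4}\}$, we determine the optimal growth for every kernel, up to absolute constants in the size and in $\eta$. For the Matérn kernel of order $s$ on $[0,1]^d$ and small $\eta$, it is of order $\min\{(\eta^{-2}\ln T)^{d/2s},\eta^{-2d/(2s-d)}\}$. For integer $s$, the same rate is necessary for learners that know the kernel and predict with expansions around centres of their choice.

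## 1 Introduction

A kernel Perceptron stores one instance per mistake, so on noisy data its support set grows without limit. One remedy is to delete instances, as in the Forgetron [Dekel et al., 2008], the Randomized Budget Perceptron [Cavallanti et al., 2007] and Ahpatron [Liao et al., 2024]. The Projectron [Idiap, 2009, Orabona et al., 2009] instead limits what is admitted, using the approximate linear dependence test of Engel et al. [2004]. For a continuous kernel on a compact domain, all its hypotheses are expansions over one finite set. This is why averaging them gives a bounded batch solution.

Several upper bounds are known for support sets that only grow. Sun et al. [2012] bound the size produced by the linear dependence test on i.i.d. data. Zhang et al. [2013] store instances at random according to their loss, and Calandriello et al. [2017] according to their ridge leverage scores. The closest lower bounds we know concern specially chosen kernel matrices. Dekel et al. [2008] use orthonormal instances to show that a budget $B$ cannot compete with norm $\sqrt{B+1}$. Cesa-Bianchi et al. [2015] bound the number of kernel evaluations needed in batch learning. These results do not say, for a given kernel, whether the Projectron stores more than it has to.

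We answer this question by exploiting what a kernel algorithm cannot see. It can compute how far a new instance is from the stored span, but not in which direction. One run is therefore consistent with many data sequences, and the mistake bound has to hold on all of them.

Let $N_k(\eta)$ be the Projectron's worst-case support size for the kernel $k$, and let

$$\Gamma_k(\eta,T)=\sup_{\delta\ge\eta}\ \min\Big\{N_k(\delta),\ \frac{\delta^2}{\eta^2}\ln T\Big\}.\tag{1}$$

Let $B_k(\eta,T)$ be the least worst-case expected number of instances stored in $T$ rounds, among algorithms with the Projectron's mistake bound. Section 2 specifies the model: access through kernel values only, a guarantee valid for all kernels, coins used only in updates, and adaptive adversaries. Our contributions are the following.

1. For every kernel, $\lim_{T\to\infty}B_k(\eta,T)=N_k(\eta)$.
2. For every kernel, a deterministic algorithm can be forced to store $\min\{N_k(2\eta),(T-\eta^{-2})/4\}$ instances.
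3. For every kernel and $T\ge\max\{3,\eta^{-4}\}$,
$$\tfrac18\,\Gamma_k(80\eta,T)\le B_k(\eta,T)\le5\,\Gamma_k(\eta,T).$$
The upper bound is attained by a randomized Projectron that needs to know only $\eta$.
4. For Matérn kernels of integer order, the resulting rate also holds for learners that know the kernel, provided that they predict with a kernel expansion.

For example, take $k(x,x')=e^{-|x-x'|}$ on $[0,1]$. Every deterministic algorithm can be made to store order $\eta^{-2}$ instances within $O(\eta^{-2})$ rounds. The optimal randomized growth is $\eta^{-1}\sqrt{\ln T}$, which reaches that size only when $T$ is exponential in $\eta^{-2}$.

Section 2 sets up the problem, and Section 3 proves the first two results. Section 4 presents the randomized algorithm and Section 5 the matching lower bound. Section 6 treats Matérn kernels, and Section 7 discusses the scope of the results.

## 2 Problem Setting and the Projectron Algorithm

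All kernels are positive semidefinite and satisfy $k(x,x)\le1$. We write $\mathcal H$ for the reproducing kernel Hilbert space and $\phi(x)=k(x,\cdot)$. Labels are $\pm1$, $\operatorname{sign}(0)=+1$, and $\eta>0$. The number of mistakes in the first $T$ rounds is $M_T$. The cumulative hinge loss of $g\in\mathcal H$ is $D_T(g)=\sum_{t\le T}\max\{0,1-y_tg(x_t)\}$.

A *kernel algorithm* has an initially empty list $S_t$ of stored instances and an internal state of unlimited size. It is not told the kernel. On round $t$:

- it is shown $k(x_t,x_t)$ and $k(x,x_t)$ for each $x\in S_{t-1}$;
- it predicts $\hat y_t$ as a function of these numbers and its state;
- it receives $y_t$, may toss fresh coins, decides whether to store $x_t$, and updates its state.

Nothing is removed from the list. An algorithm that deletes instances fits this definition if $S_t$ records everything it has ever stored, and our bounds then apply to that total.

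An *adversary* chooses $(x_t,y_t)$ as a function of the past, including past coins. Against a deterministic algorithm, this is the same as fixing a sequence in advance.

Let $P_{t-1}$ be the orthogonal projection onto the span of $\phi(S_{t-1})$. The *residual* of $x_t$ is $\rho_t=\phi(x_t)-P_{t-1}\phi(x_t)$. The Projectron starts with $f_0=0$ and predicts $\operatorname{sign}f_{t-1}(x_t)$. After a mistake with $\|\rho_t\|\le\eta$, it adds $y_tP_{t-1}\phi(x_t)$ to its hypothesis. After any other mistake, it adds $y_t\phi(x_t)$ and stores $x_t$. The proof of Theorem 3 in [Idiap, 2009] shows that, for all $g\in\mathcal H$,

$$M_T\le D_T(g)+\|g\|\big(\sqrt{M_T}+\eta M_T\big).$$

We call a kernel algorithm *$\eta$-sound* if it satisfies this inequality in expectation, with the competitor chosen in hindsight. That is, for every kernel, adversary, $T$ and $U\ge0$,

$$\mathbb E\sup_{\|g\|\le U}\big(M_T-D_T(g)\big)\le U\,\mathbb E\big(\sqrt{M_T}+\eta M_T\big).\tag{2}$$

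We define

$$B_k(\eta,T)=\inf_{\eta\text{-sound algorithms}}\ \ \sup_{\text{adversaries for }k}\ \mathbb E|S_T|.$$

The algorithm in this infimum may be designed for the given $k$ and $T$, as long as it remains sound.

Call $z_1,\dots,z_N$ *$\delta$-independent* if each $\phi(z_i)$ is at distance greater than $\delta$ from the span of its predecessors. Subsequences inherit this property [Sun et al., 2012]. Let $N_k(\delta)$ be the supremum of the lengths of such sequences. It may be infinite, and it is zero for $\delta\ge1$.

The Projectron's list is always $\eta$-independent. Conversely, it stores any $\eta$-independent sequence that is labelled against its predictions. Its worst-case support size after $T$ rounds is therefore exactly $\min\{T,N_k(\eta)\}$.

We use coordinates for such sequences throughout. Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$. Gram–Schmidt orthogonalization of a $\delta$-independent sequence gives vectors

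$$v_i=\sum_{1\le j<i}c_{ij}e_j+r_ie_i,\qquad r_i>\delta,\qquad\langle v_i,v_j\rangle=k(z_i,z_j).\tag{3}$$

We will compare a run on the $z_i$ with *auxiliary runs*, which use the linear kernel on the unit ball of $\ell_2$ and the same coins. As long as two runs show the same numbers and labels, the algorithm makes the same decisions in both.

## 3 Optimality of the Projectron Support Size

The first theorem needs much less than soundness. It asks only that the mistake rate vanish when a competitor of norm below $1/\eta$ has bounded loss.

**Theorem 1** *Let $F(U,D,T)/T\to0$ as $T\to\infty$, for every $U<1/\eta$ and every $D$. Consider the kernel algorithms with the following property, for all kernels and all $U<1/\eta$: $\mathbb EM_T\le F(U,D,T)$ on every fixed sequence that admits a $g$ with $\|g\|\le U$ and $D_T(g)\le D$.*

*For every kernel $k$, integer $N\le N_k(\eta)$ and $\varepsilon>0$, there is a $T$ such that each of these algorithms has $\mathbb E|S_T|\ge N-\varepsilon$ on some fixed sequence for $k$. In particular,*

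$$\lim_{T\to\infty}B_k(\eta,T)=N_k(\eta).$$

**Proof** Take an $\eta$-independent sequence $z_1,\dots,z_N$ with coordinates (3). We build $N$ stages. Stage $i$ repeats $z_i$ with independent uniform labels. Suppose that the earlier stages have total length $\tau$, and give stage $i$ length $n$. Let $A$ be the event that nothing is stored in this stage, and let $W$ count the mistakes in it. Then $W$ is binomial with parameters $n$ and $1/2$.

In an auxiliary run with the same labels, replace $z_j$ by $v_j$ in the earlier stages. On round $t$ of stage $i$, present

$$\sum_{j<i}c_{ij}e_j+y_tr_ie_i.$$

This vector has the same norm as $v_i$, and the same inner products with $v_1,\dots,v_{i-1}$. On the event $A$, the two runs therefore make the same predictions throughout the stage.

In the auxiliary run, $g=e_i/r_i$ has norm $1/r_i<1/\eta$. Its loss is zero in stage $i$ and $\tau$ before it. Apply the assumption to each label sequence and average:

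$$F(1/r_i,\tau,\tau+n)\ge\mathbb E[W\mathbf 1_A]\ge\frac n2\Pr(A)-\mathbb E\Big|W-\frac n2\Big|\ge\frac n2\Pr(A)-\frac{\sqrt n}2.$$

Thus $\Pr(A)\le\varepsilon/N$ for a large enough $n$ that does not depend on the algorithm. Choosing the stage lengths in turn gives $\mathbb E|S_T|\ge N-\varepsilon$. Some fixed label sequence attains at least this average.

By (2), every $\eta$-sound algorithm satisfies the assumption with $F=(D+U\sqrt T)/(1-\eta U)$. Since $B_k(\eta,T)$ is nondecreasing in $T$, its limit is at least $N_k(\eta)$. The Projectron gives the reverse inequality. ■

The proof remains valid if the predictions are also randomized. Its stages are very long, however. To study shorter horizons we use the *chasing adversary* of a sequence $z_1,\dots,z_N$. While $|S_{t-1}|=i-1<N$, it presents $z_i$ with the label $-\hat y_t$. Once $N$ instances are stored, it plays arbitrarily.

**Theorem 2** *Let $a\ge1$, $b\ge0$ and $U>0$. Suppose that a deterministic kernel algorithm satisfies $M_T\le aD_T(g)+b$ for all kernels, all sequences and all $\|g\|\le U$. Then for every kernel $k$ and every $T$ there is a sequence on which*

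$$|S_T|\ge\min\Big\{N_k(1/U),\ \frac{T-b}a\Big\}.$$

*For a deterministic $\eta$-sound algorithm, this gives $|S_T|\ge\min\{N_k(2\eta),(T-\eta^{-2})/4\}$.*

**Proof** Chase a $(1/U)$-independent sequence of length $N=\min\{N_k(1/U),T\}$. If $|S_T|\ge N$ we are done. Otherwise all $T$ rounds are mistakes.

Build an auxiliary sequence with the same labels. On the round where $z_i$ was stored, present $v_i$. On each round $t$ where $z_i$ was presented but not stored, present $\sum_{j<i}c_{ij}e_j+y_tr_ie_0$. By induction, the algorithm sees the same numbers and makes the same decisions.

The competitor $g=Ue_0$ has loss one on storing rounds. It has loss zero on the other rounds, because $Ur_i>1$. Hence $T\le a|S_T|+b$.

For the last claim, put $U=1/(2\eta)$ in (2) and use $U\sqrt{M_T}\le U^2+M_T/4$. This gives $M_T\le4D_T(g)+\eta^{-2}$. ■

## 4 The Sampled Projectron Algorithm

The proof of Theorem 2 aligns all the residuals that the algorithm skips, which requires knowing in advance which ones these are. This section shows how much is gained by making that choice at random.

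### 4.1 Definition and Derivation

Call a mistake *near* if $\|\rho_t\|\le\eta$, and *far* otherwise. Let $m_t$ count the far mistakes up to round $t$. Near mistakes are handled as in the Projectron. On a far mistake we keep the projected part of the update, and replace the residual by an unbiased estimate that is nonzero with probability $p_t$.

The estimate has variance at most $\|\rho_t\|^2/p_t$. After $m$ far mistakes, (2) tolerates an accumulated error of order $\eta m$. The $m$-th one may therefore contribute variance of order $\eta^2m$, and this determines $p_t$. Figure 1 gives the algorithm.

> **Initialize:** $f_0=0$, $S_0=\emptyset$, $m_0=0$.
>
> **For** $t=1,2,\dots$, predict $\hat y_t=\operatorname{sign}f_{t-1}(x_t)$ and receive $y_t$.
>
> - **On a near mistake,** set $f_t=f_{t-1}+y_tP_{t-1}\phi(x_t)$.
> - **On a far mistake:**
>   - set $m_t=m_{t-1}+1$ and $p_t=\min\{1,\ 4\|\rho_t\|^2/(\eta^2m_t)\}$;
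>   - draw $\xi_t\in\{0,1\}$ with mean $p_t$, and store $x_t$ if $\xi_t=1$;
>   - set $f_t=f_{t-1}+y_t\big(P_{t-1}\phi(x_t)+(\xi_t/p_t)\rho_t\big)$.
> - All quantities that were not assigned keep their values.

Figure 1: The Sampled Projectron algorithm.

Sampling in proportion to squared residuals comes from low-rank approximation [Deshpande et al., 2006]. Bhaskara et al. [2019] developed an online version, in the spirit of Meyerson [2001]. Unbiased reweighting of a kernel hypothesis was used by Zhao et al. [2012]. What we add is a schedule that preserves (2) with its constants, and a proof that the resulting growth is optimal.

### 4.2 Practical Considerations

Let $K$ be the Gram matrix of $S_{t-1}$, let $\mathbf k_t$ hold the kernel values between $x_t$ and $S_{t-1}$, and put $\mathbf d=K^{-1}\mathbf k_t$. Then $\|\rho_t\|^2=k(x_t,x_t)-\mathbf k_t^\top\mathbf d$. A far mistake adds $y_t(1-\xi_t/p_t)\mathbf d$ to the old coefficients, and a newly stored instance gets the coefficient $y_t/p_t$. The inverse is maintained as in the Projectron. Hence this is a kernel algorithm, with time per round and space quadratic in the support size.

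### 4.3 Analysis

We bound the support size first and the mistakes second.

**Theorem 3** *For every kernel and adversary, the Sampled Projectron always has $|S_T|\le N_k(\eta)$. For $T\ge3$ it also satisfies $\mathbb E|S_T|\le5\,\Gamma_k(\eta,T)$.*

**Proof** Fix $\delta\ge\eta$. The instances stored with $\|\rho_t\|>\delta$ form a $\delta$-independent sequence, so there are at most $N_k(\delta)$ of them. Taking $\delta=\eta$ proves the first claim.

Put $A=4\delta^2/\eta^2\ge4$. The expected number of other stored instances is at most $\sum_{m\le T}\min\{1,A/m\}$. This sum is at most $A$ if $T\le A$, and at most $A+A\ln(T/A)$ otherwise. In both cases it is at most $A\ln T$, so

$$\mathbb E|S_T|\le N_k(\delta)+4(\delta/\eta)^2\ln T.\tag{4}$$

Write $\Gamma=\Gamma_k(\eta,T)$. If $N_k(\eta)\le\ln T$, then $\Gamma\ge N_k(\eta)$ and we are done. Otherwise $\Gamma\ge\ln T$. For any $G>\Gamma$, choose $\delta\ge\eta$ with $(\delta/\eta)^2\ln T=G$. Then (1) forces $N_k(\delta)\le\Gamma$, and (4) gives $\mathbb E|S_T|\le\Gamma+4G$. Let $G$ decrease to $\Gamma$. ■

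The number of far mistakes depends on the coins. The following lemma handles this dependence.

**Lemma 1** *Let $V_t\ge0$ be an integrable adapted process with $V_0=0$ that changes only on far mistakes. Suppose that on a far mistake its increment has mean at most $\eta^2m_t/4$, conditionally on everything before the draw of $\xi_t$. Then $\mathbb E\sqrt{V_T}\le(\eta/2)\,\mathbb Em_T$.*

**Proof** Let $Q_t=V_t/\max\{m_t,1\}$. On a far mistake, the conditional mean of $Q_t$ is at most $V_{t-1}/m_t+\eta^2/4\le Q_{t-1}+\eta^2/4$. On other rounds $Q_t=Q_{t-1}$. So $\mathbb EQ_T\le(\eta^2/4)\mathbb Em_T$. Since $V_T=Q_Tm_T$, the Cauchy–Schwarz inequality gives $\mathbb E\sqrt{V_T}\le\sqrt{\mathbb EQ_T\,\mathbb Em_T}\le(\eta/2)\mathbb Em_T$. ■

**Theorem 4** *The Sampled Projectron is $\eta$-sound.*

**Proof** Let $w$ be the sum of $y_t\phi(x_t)$ over the mistakes up to round $T$. The hinge loss is nonnegative and at least $1-y_tg(x_t)$, so $M_T-D_T(g)\le\langle w,g\rangle$. It suffices to show that $\mathbb E\|w\|\le\mathbb E(\sqrt{M_T}+\eta M_T)$. The update rule gives

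$$w=f_T+\sum_{\text{near}}y_t\rho_t+Z_T,\qquad Z_T=\sum_{\text{far}}y_t\Big(1-\frac{\xi_t}{p_t}\Big)\rho_t.$$

The residual $\rho_t$ is orthogonal to both $f_{t-1}$ and $P_{t-1}\phi(x_t)$. On a far mistake, therefore,

$$\|f_t\|^2-\|f_{t-1}\|^2=2y_tf_{t-1}(x_t)+\|P_{t-1}\phi(x_t)\|^2+\frac{\xi_t\|\rho_t\|^2}{p_t^2}.$$

On a near mistake the last term is absent. The first term is never positive, and when $p_t=1$ the other two sum to at most one. Hence

$$\|f_T\|^2\le M_T+Y_T,\qquad Y_T=\sum_{\text{far},\ p_t<1}\frac{\xi_t\|\rho_t\|^2}{p_t^2}.$$

Neither $Y_t$ nor $Z_t$ changes when $p_t=1$. When $p_t<1$, the increment of $Y_t$ has conditional mean $\|\rho_t\|^2/p_t=\eta^2m_t/4$. The increment of $Z_t$ has mean zero, so that of $\|Z_t\|^2$ has mean $\|\rho_t\|^2(1/p_t-1)\le\eta^2m_t/4$. Applying Lemma 1 to $Y_t$ and to $\|Z_t\|^2$ gives

$$\mathbb E\|w\|\le\mathbb E\Big[\sqrt{M_T}+\sqrt{Y_T}+\eta(M_T-m_T)+\|Z_T\|\Big]\le\mathbb E\big[\sqrt{M_T}+\eta M_T\big].\qquad■$$

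## 5 A Matching Lower Bound for Every Kernel

We return to the chasing adversary. Let *stage $j$* consist of the rounds in which it presents $z_j$ as part of the chase. Let $t_j$ be the round on which $z_j$ is stored, with $t_j=\infty$ if this never happens. Let $n_j(\tau)$ count the rounds of stage $j$, up to round $\tau$, on which nothing is stored.

We would like to align the skipped residuals within each stage and then apply (2). The difficulty is that later instances need not be orthogonal to these residuals, so later mistakes can cancel the aligned sum. We therefore use two auxiliary runs. The skipped residuals are aligned in one and mutually orthogonal in the other. Later stages contribute equally to both, and their effect disappears when we subtract.

**Lemma 2** *Run an $\eta$-sound algorithm against the chasing adversary of a sequence with coordinates (3). For every $\tau$,*

$$\mathbb E\Big(\sum_{j=1}^Nr_j^2\,n_j(\tau)^2\Big)^{1/2}\le2\big(\sqrt\tau+\eta\tau\big).$$

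**Proof** When $t_j$ is finite, write $\sigma_j=y_{t_j}$. On round $t$ of stage $i$, the two auxiliary runs present

$$u_t=\sum_{j<i}c_{ij}\sigma_je_j+y_tr_ie_i\qquad\text{and}\qquad u'_t=\sum_{j<i}c_{ij}e_{t_j}+r_ie_t,$$

each with label $y_t=-\hat y_t$. After round $t_N$, both present the zero vector, again labelled against the prediction.

We first check that these are valid adversaries. The stored vector $u_{t_j}$ is the image of $v_j$ under $e_l\mapsto\sigma_le_l$. The stored vector $u'_{t_j}$ is its image under $e_l\mapsto e_{t_l}$. For $j<i$, and for either value of $y_t$, it follows that

$$\langle u_t,u_{t_j}\rangle=\langle u'_t,u'_{t_j}\rangle=k(z_i,z_j),\qquad\|u_t\|^2=\|u'_t\|^2=k(z_i,z_i).$$

So the adversary can compute $\hat y_t$ from the past before it chooses the vector. By induction, all three runs have the same predictions, labels and storage decisions through round $t_N$.

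Put $w=\sum_{t\le\tau}y_tu_t$, and define $w'$ likewise in the second run. Every round of an auxiliary run is a mistake. For $\|g\|\le1$, the hinge loss on $(u_t,y_t)$ equals $1-y_t\langle g,u_t\rangle$, so $M_\tau-D_\tau(g)=\langle w,g\rangle$. The same holds for $w'$. Thus (2) with $U=1$ gives

$$\mathbb E\|w\|\le\sqrt\tau+\eta\tau,\qquad\mathbb E\|w'\|\le\sqrt\tau+\eta\tau.\tag{5}$$

Suppose that $t_j\le\tau$. Let $i(t)$ be the stage of round $t$, and put $h_j=\sum_{t_j<t\le\min\{\tau,t_N\}}y_tc_{i(t)j}$. Then

$$\langle w,e_j\rangle=r_j\big(n_j(\tau)+1\big)+\sigma_jh_j,\qquad\sigma_j\langle w',e_{t_j}\rangle=r_j+\sigma_jh_j.$$

Subtracting gives $r_jn_j(\tau)=\langle w,e_j\rangle-\sigma_j\langle w',e_{t_j}\rangle$. If instead $t_j>\tau$, then $r_jn_j(\tau)=\langle w,e_j\rangle$. The finite $t_j$ are distinct, so the triangle inequality yields

$$\Big(\sum_jr_j^2n_j(\tau)^2\Big)^{1/2}\le\|w\|+\|w'\|.$$

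Take expectations and use (5). ■

The lemma prevents a few stages from filling a long interval of time. This forces many new instances whenever the horizon doubles.

**Theorem 5** *For every kernel $k$, every $\eta>0$ and every $T\ge\max\{3,\eta^{-4}\}$,*

$$\tfrac18\,\Gamma_k(80\eta,T)\le B_k(\eta,T)\le5\,\Gamma_k(\eta,T).$$

**Proof** The upper bound follows from Theorems 3 and 4.

For the lower bound, fix an $\eta$-sound algorithm and $\delta\ge80\eta$ with $N_k(\delta)\ge1$. Then $\delta<1$, and so $T\ge80^4$. Put $q=(\delta/(80\eta))^2\ge1$. Chase a $\delta$-independent sequence of length $N=\min\{N_k(\delta),\lceil q\ln T\rceil\}$. We show that

$$\mathbb E|S_T|\ge\tfrac18\min\{N_k(\delta),\ q\ln T\}.\tag{6}$$

If $\Pr(|S_T|\ge N)\ge1/2$, then (6) holds. Assume otherwise.

Consider a window $(\tau,2\tau]$ with $\eta^{-2}\le\tau\le T/2$. Let $J$ be the number of instances stored in it, and put $R=(\sum_jn_j(2\tau)^2)^{1/2}$. By Lemma 2 and $\sqrt\tau\le\eta\tau$,

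$$\delta\,\mathbb ER\le2\big(\sqrt{2\tau}+2\eta\tau\big)\le7\eta\tau.$$

By Markov's inequality, with probability at least $1/4$ we have both $R\le28\eta\tau/\delta$ and $|S_T|<N$. On this event the window is covered by at most $J+1$ stages. The Cauchy–Schwarz inequality then gives

$$\tau-J\le\sqrt{J+1}\,R\le\sqrt{J+1}\,\frac{28\eta\tau}\delta.$$

If $J\le\tau/2$, this implies $J+1\ge(\delta/(56\eta))^2\ge2q$, so $J\ge q$. If $J>\tau/2$, then $J>\eta^{-2}/2\ge q$ as well. Therefore $\mathbb EJ\ge q/4$.

The windows with $\tau=2^l\lceil\eta^{-2}\rceil$, $l=0,1,\dots$, are disjoint. Since $\lceil\eta^{-2}\rceil\le2\sqrt T$ and $T\ge80^4$, at least $\frac12\log_2T-2\ge\frac12\ln T$ of them end by round $T$. Summing over these windows proves (6). Taking the supremum over $\delta$ completes the proof. ■

No continuity, compactness or eigenvalue decay was assumed. The Projectron's own support sizes, at all thresholds above $\eta$, determine the optimal growth.

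## 6 Matérn Kernels and Learners That Know the Kernel

For $s>d/2$, the Matérn kernel of order $s$ is $k(x,x')=\kappa(x-x')$, where $\kappa(0)=1$ and the Fourier transform of $\kappa$ is proportional to $(1+|\omega|^2)^{-s}$. We take instances in $[0,1]^d$. The restriction of a function in the Sobolev space $H^s(\mathbb R^d)$ belongs to $\mathcal H$, with norm at most a constant times its Sobolev norm. The Laplace kernel $e^{-|x-x'|}$ is the case $s=(d+1)/2$. In this section $\theta=2s/d>1$, and constants depend only on $s$ and $d$.

### 6.1 The Growth Rate

We use the power function estimate of Wu and Schaback [1993], applied to a grid. For every $n\ge1$, there is a subspace of $\mathcal H$ of dimension at most $n$ whose squared distance from each $\phi(x)$ is at most $Cn^{1-\theta}$.

**Corollary 1** *For the Matérn kernel of order $s$, all small enough $\eta$ and all $T\ge\eta^{-4}$,*

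$$B_k(\eta,T)\asymp\min\big\{(\eta^{-2}\ln T)^{d/2s},\ \eta^{-2d/(2s-d)}\big\}.$$

**Proof** Put $\beta=2d/(2s-d)=2/(\theta-1)$. We first show, by standard arguments, that $N_k(\delta)\asymp\delta^{-\beta}$ for small $\delta$.

On a grid of spacing $h\le1$, a rescaled bump function equals one at a given grid point, vanishes at the others, and has norm $O(h^{d/2-s})$. Each grid point's feature vector is therefore at distance $\Omega(h^{s-d/2})$ from the span of the others. This gives $N_k(\delta)=\Omega(\delta^{-\beta})$.

For the converse we compare determinants, as Sun et al. [2012] do. Let $\lambda_1\ge\dots\ge\lambda_N$ be the Gram eigenvalues of a $\delta$-independent sequence. We have $\lambda_1\le N$, and the cited estimate gives $\sum_{j>n}\lambda_j\le CNn^{1-\theta}$. Hence $\lambda_j\le C'Nj^{-\theta}$, and

$$\delta^{2N}<\prod_jr_j^2=\prod_j\lambda_j\le\frac{(C'N)^N}{(N!)^\theta}\le\big(C'e^\theta N^{1-\theta}\big)^N.$$

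So $N_k(\delta)=O(\delta^{-\beta})$ for all $\delta$.

Up to constants, the supremum in (1) is now attained at $\delta=\max\{\eta,(\eta^2/\ln T)^{1/(\beta+2)}\}$. Since $\beta/(\beta+2)=d/2s$, Theorem 5 gives the claim. ■

### 6.2 Knowing the Kernel

So far the lower bounds have used the algorithm's ignorance of the kernel. For integer $s$ we can remove this restriction, and weaken the required mistake bound too.

An *expansion learner* knows the kernel, sees the instances themselves and has unlimited memory. It maintains a growing finite set $S_t\subset\mathbb R^d$ of centres, which need not be observed instances. Before seeing $x_t$, it picks any $f_{t-1}$ in the span of $\{\kappa(\cdot-z):z\in S_{t-1}\}$, and it predicts $\operatorname{sign}f_{t-1}(x_t)$. It may be randomized. As before, the adversary knows the past coins, and hence $f_{t-1}$.

For integer $s$, the function $\kappa$ is smooth away from the origin and satisfies $(1-\Delta)^s\kappa=0$ there. This limits the signs that a hypothesis can take in a ball without centres.

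Given an open ball of radius $h$, its *pattern* consists of the concentric spheres of radii $h(i+1)/(2s+2)$ for $i=0,\dots,2s$. The points of sphere $i$ have label $(-1)^{i-s+1}$.

**Lemma 3** *Let $s$ be a positive integer. If $f$ is smooth and $(1-\Delta)^sf=0$ in an open ball, then $\operatorname{sign}f$ misclassifies some point of its pattern.*

**Proof** Suppose not. Average $f$ over orthogonal transformations about the centre. The resulting radial function $F$ solves the same equation. It is negative on the negative spheres and nonnegative on the positive ones.

We claim the following for any smooth radial $G$. If $\operatorname{sign}G$ alternates at radii $0<R_0<\dots<R_n$, with $n\ge2$, then there are radii $R_0<R'_1<\dots<R'_{n-1}<R_n$ with $\operatorname{sign}((1-\Delta)G)(R'_i)=\operatorname{sign}G(R_i)$.

Set $R'_0=R_0$. For $i=1,\dots,n-1$ in turn, let $R'_i$ maximize $G$ on $[R'_{i-1},R_{i+1}]$ if $G(R_i)\ge0$, and minimize it otherwise. Inductively, this interval contains $R_i$, and the sign of $G$ at both endpoints is opposite to its sign at $R_i$. So $R'_i$ is an interior point, and $G(R'_i)$ has the sign of $G(R_i)$. At this point $G'=0$, and hence $(1-\Delta)G=G-G''$. This value is nonnegative at a nonnegative maximum and negative at a negative minimum, which proves the claim.

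Apply the claim $s$ times, starting from $F$. One radius remains, and it carries the sign of the middle sphere. There $(1-\Delta)^sF<0$, a contradiction. ■

**Theorem 6** *Let $s>d/2$ be an integer. There are constants $c,C>0$ with the following property. Let $a,b\ge1$ be integers, $U\ge C$ and $T\ge5ab$. Suppose that an expansion learner for the Matérn kernel of order $s$ satisfies*

$$\mathbb EM_t\le a\,\mathbb ED_t(g)+b$$

*for every adversary, every $t\le T$ and every fixed $g$ with $\|g\|\le U$. Then some adversary forces*

$$\mathbb E|S_T|\ge c\,\min\Big\{\Big(U^2\,\frac{\ln(T/b)}{\ln(5a)}\Big)^{d/2s},\ U^{2d/(2s-d)}\Big\}.$$

**Proof** Put $L_0=\lfloor\ln(T/b)/\ln(5a)\rfloor\ge1$. We will choose positive integers $n$ and $L\le L_0$. Place $nL$ disjoint open balls of radius $h=1/(2\lceil(nL)^{1/d}\rceil)$ in the cube, and divide them into $L$ groups of $n$.

Fix a smooth function, compactly supported in the open unit ball, that equals the labels on its pattern. Let $g_j$ be the sum of its rescaled copies over the balls of group $j$. The supports are disjoint and $s$ is an integer, so the squared Sobolev norms add. Each is $O(h^{d-2s})$, and thus

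$$\|g_j\|^2\le C_0\,n(nL)^{\theta-1}.$$

Take $C=\sqrt{C_0}$ and $V=U^2/C_0\ge1$, and choose

$$L=\min\big\{L_0,\lfloor V^{1/(\theta-1)}\rfloor\big\},\qquad n=\big\lfloor(VL^{1-\theta})^{1/\theta}\big\rfloor\ge1.$$

Then $\|g_j\|\le U$ and $nL\ge\frac12(VL)^{1/\theta}$.

Let $\tau_0=0$ and $\tau_j=b(5a)^j$ for $1\le j\le L$, so that $\tau_L\le T$. During the rounds $(\tau_{j-1},\tau_j]$, the adversary presents labelled points from the patterns of group $j$. Whenever some ball of this group contains no centre, it picks a misclassified point, which exists by Lemma 3.

The function $g_j$ has zero loss in these rounds and vanishes on all earlier instances. Hence $D_{\tau_j}(g_j)=\tau_{j-1}$. If a ball of group $j$ still contains no centre after round $\tau_j$, then all these rounds were mistakes. The probability of this is therefore at most

$$\frac{a\tau_{j-1}+b}{\tau_j-\tau_{j-1}}\le\frac12.$$

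Each group thus contains at least $n/2$ centres in expectation. So $\mathbb E|S_T|\ge nL/2\ge\frac14(VL)^{1/\theta}$, and substituting $L$ gives the claim. ■

With $\eta=1/(4U)$, the Sampled Projectron is an expansion learner that satisfies the assumption with $a=2$ and $b=\lceil2U^2\rceil$. For these values, large $U$ and $T\ge(4U)^4$, its support size matches Theorem 6 up to a constant factor.

## 7 Discussion

Among kernel algorithms that never discard, the Projectron's final support size is exactly optimal for every kernel. What can be improved is the speed at which that size is reached. A substantial improvement requires randomization, and $\Gamma_k$ describes its extent.

The bounds count every instance that was ever stored, which is the set used by the plain average of the online hypotheses. Far fewer may be held at one time. A Perceptron restarted after every $n=\lceil\eta^{-2}\rceil$ mistakes is $\eta$-sound, because the sum of its updates has norm at most $(M_T/n)\sqrt n+\sqrt{M_T}$. For the Laplace kernel on $[0,1]^d$, order $\eta^{-2}$ instances at a time are therefore enough, while order $\eta^{-2d}$ are eventually needed in total.

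Theorems 1 and 2 hold for fixed sequences and weak mistake bounds. The lower bound of Theorem 5 uses an adaptive adversary, predictions determined by the state, and the form (2). Theorem 6 relaxes the last of these, but only for Matérn kernels of integer order. We have not determined the finite-horizon rate against oblivious adversaries, or for expansion learners with a general kernel.
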